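\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Nl}{N_{\mathrm{loc}}}
\newcommand{\Ng}{N_{\mathrm{glob}}}

\title{The number of minimizers of quartically-regularised cubic polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Third-order tensor methods repeatedly minimize a cubic polynomial in $s\in\R^n$ regularised by $\|s\|^4$. The QQR method of Cartis and Zhu replaces this polynomial by models with no tensor term, which have at most two strict local minimizers. We ask which tensors could be kept without losing this property, and how many minimizers the others create. We prove a gap theorem. Either the cubic term has the form $(a^Ts)\|s\|^2$ and a translation removes it, or some choice of the linear and quadratic terms gives $n+1$ nondegenerate global minimizers. For a rank-one tensor, the largest number of isolated global minimizers is exactly $\lfloor 3n/2\rfloor+1$. Over cubic terms that depend on $k$ linear forms, the largest numbers of isolated global and of strict local minimizers lie between $\frac38(n-k+1)2^{k/2}$ and $\min\{2^kn,2^n\}$. As a by-product, we obtain cubic forms with at least $\frac38 2^{n/2}$ local maxima on the sphere $S^n$, whereas Gaussian cubic forms have about $1.013^n$ on average.
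\end{abstract}

\section{Introduction and Problem Set-up}

Let $f:\R^n\to\R$ be smooth, bounded below and possibly nonconvex. The adaptive regularization method AR$p$ minimizes $f$ by means of local models, each the sum of a Taylor polynomial of degree $p$ and a multiple of $\|s\|^{p+1}$, where the norm is Euclidean. If the $p$th derivative is Lipschitz continuous, then $\mathcal O(\epsilon^{-(p+1)/p})$ evaluations bring the gradient norm below $\epsilon$ \cite{birgin,cgt}. The first case beyond Newton-type methods is $p=3$, where each step is an approximate local minimizer of
\begin{equation}\label{m3}
m_3(s)=f_0+g^Ts+\frac12s^THs+\frac16T[s]^3+\frac\sigma4\|s\|^4 .
\end{equation}
Here $\sigma>0$, $H$ is a symmetric matrix and $T$ is a symmetric third-order tensor.

The Quadratic Quartic Regularisation (QQR) method of Cartis and Zhu \cite{qqr}, which extends a convex method of Nesterov \cite{nesterov}, solves this sub-problem iteratively. At each iteration it drops the tensor term and compensates in the quadratic and quartic terms. The resulting model is only mildly nonconvex: in any dimension it can be minimized globally, and it has at most two strict local minimizers. This raises a question about the design of QQR. \emph{Which tensors could be left in the model without losing the two-minimizer property, and how many minimizers do the remaining tensors create?}

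\subsection{Counting the Minimizers of $m_3$}

The gradient and Hessian of a QQR model change at every iteration, so we fix $T$ and let $g$ and $H$ vary.

\begin{definition}
Let $\Nl(T)$ and $\Ng(T)$ be the suprema, over $g$ and $H$, of the number of strict local minimizers and of isolated global minimizers of \eqref{m3}, respectively. The \emph{reduced rank} $k(T)$ is the least $k$ such that
\[
T[s]^3=C(a_1^Ts,\dots,a_k^Ts)+(a^Ts)\|s\|^2
\]
for a cubic form $C$ and vectors $a,a_1,\dots,a_k\in\R^n$. We call $T$ \emph{removable} if $k(T)=0$.
\end{definition}

Clearly $\Ng(T)\le\Nl(T)$. Neither number depends on $\sigma$ (Lemma~\ref{lem:inv}).

\begin{tcolorbox}[breakable,enhanced,title=Summary of the Bounds]
\begin{theorem}\label{thm:main}
Let $n\ge2$.
\begin{enumerate}\itemsep0em
\item If $T$ is removable, then $\Ng(T)=\Nl(T)=2$.
\item If $k=k(T)\ge1$, then
\[
n+1\le\Ng(T)\le\Nl(T)\le\min\big\{(2n-k+1)2^{k-1},\,2^n\big\}.
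\]
\item If $k(T)=1$, then $\Ng(T)=\lfloor3n/2\rfloor+1$.
\item For each $1\le k\le n$, some $T$ with $k(T)\le k$ has $\Ng(T)\ge\frac38(n-k+1)2^{k/2}$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

Result 1 and the upper bound in Result 2 follow quickly from known theorems. \textbf{Our three main contributions are the other statements.}
\begin{itemize}\itemsep0em
\item \emph{A gap.} For no tensor does either count lie strictly between $2$ and $n+1$. No genericity or size assumption is made on $T$. Hence the QQR models and their translates are the only families \eqref{m3}, with $g$ and $H$ free, that have the two-minimizer property.
\item \emph{An exact count.} We determine the maximum number of isolated global minimizers for rank-one tensors. It shows that the bound $n+1$ is optimal to within a factor $3/2$.
\item \emph{The order of growth.} The maximum over tensors of reduced rank at most $k$ is linear in $n$ and exponential in $k$. In particular, it is $2^{\Theta(n)}$ over all tensors. For almost every tensor, $\Nl(T)$ exceeds a bound that is superpolynomial in $n$ (Corollary~\ref{cor:generic}).
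\end{itemize}

\subsection{Related Work Regarding the Number of Minimizers}

The closest results concern $T=0$. Mart\'inez \cite{martinez} proved that the trust-region sub-problem has at most one local minimizer that is not global, and Hsia, Sheu and Yuan \cite{hsy} proved the same for regularised quadratics. At the other extreme, $\sigma=0$, there is at most one strict local minimizer; see Ahmadi and Zhang \cite{az}. Later work on \eqref{m3} gives global optimality conditions and algorithms for diagonal and low-rank tensors \cite{zc1}, as well as sum-of-squares certificates for large $\sigma$ \cite{zc2}. He and Zhang \cite{hz} avoid the sub-problem altogether. We know of no earlier count of the minimizers of \eqref{m3} for $T\ne0$.

A related literature studies cubic forms on the unit sphere of $\R^n$. A generic form has $2^n-1$ complex eigenvectors \cite{cs}, and all of them can be real \cite{kozhasov}. This count includes saddle points. The best lower bound that we know on the largest number of local maxima comes from Gaussian forms, for which the expected number is $\exp\big((\frac12\log2-\frac13+o(1))n\big)\approx1.013^n$ \cite{abc}. Corollary~\ref{cor:sphere} raises the base to $\sqrt2$.

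Our proofs borrow several classical ideas. Creating zeros of a nonnegative polynomial by subtracting a square is standard, and \cite{clr} is a basic reference on such zeros. The case analysis in Lemma~\ref{lem:empty} was guided by the classification of varieties of minimal degree \cite{eh}, although it does not use it. The rescaling in Section~\ref{sec:rank1low} is in the spirit of Viro's patchworking. Section~\ref{sec:exp} combines a variant of Newman's rational functions \cite{newman} with the cyclic symmetry familiar from Klein's cubic.

\subsection{Motivation for Our Work}

The following theorem collects the known facts about QQR models that we use.

\begin{theorem}\label{thm:known}
Let $T=0$ in \eqref{m3}.
\begin{enumerate}\itemsep0em
\item \emph{(\cite[Theorem 8.2.8]{cgt})} Every global minimizer $s$ satisfies $(H+\lambda I)s=-g$ and $H+\lambda I\succeq0$, where $\lambda=\sigma\|s\|^2$. It is unique if $H+\lambda I\succ0$.
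\item \emph{(\cite{hsy})} At most one local minimizer is not global.
\end{enumerate}
\end{theorem}

A single cubic monomial already changes this picture.

\begin{example}\label{ex}
For $z=(\xi,\eta)\in\R^2$, let
\[
\ell(z)=-8\xi+12\eta,\qquad \rho(z)=\|z\|^2+\ell(z),\qquad A(z)=80\xi^2+4(\eta-6\xi)^2 .
\]
Expanding both sides shows that
\begin{equation}\label{planar}
\rho(z)^2+40\xi^3+A(z)=(\xi-\eta)^2(\xi+\eta+12)^2+4(\xi\eta+6\xi+\eta)^2 .
\end{equation}
The left-hand side has the form \eqref{m3} with $k(T)=1$. The two conics on the right meet transversally at $(0,0)$, $(-7,-7)$, $(-3,-9)$ and $(-4,-8)$. These are therefore four global minimizers with positive definite Hessians.
\end{example}

Section~\ref{sec:gap} is the core of the paper and proves Results 1 and 2 of Theorem~\ref{thm:main}. Sections~\ref{sec:rank1} and \ref{sec:exp} prove Results 3 and 4. Three technical lemmas are proved in Section~\ref{sec:tech}, and Section~\ref{sec:concl} states what remains open.

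\section{The Gap Theorem}\label{sec:gap}

We call any polynomial of the form \eqref{m3} a \emph{model}. A local minimizer is \emph{nondegenerate} if its Hessian is positive definite, and the same word applies to a zero of a nonnegative polynomial. A \emph{critical zero} of a function is a point where both the function and its gradient vanish.

\subsection{Invariance, Persistence and Upper Bounds}

\begin{lemma}[Invariance]\label{lem:inv}
The numbers $\Nl(T)$ and $\Ng(T)$ do not depend on $\sigma$. They are unchanged by orthogonal changes of variables, by multiplying $T$ by a nonzero scalar, and by adding a removable tensor to $T$.
\end{lemma}
\begin{proof}
Orthogonal maps preserve $\|s\|^4$. For $c>0$ and $t\ne0$, the model $c\,m_3(ts)$ has tensor $ct^3T$ and regularization parameter $ct^4\sigma$. The model $m_3(s+a)$ has the same $\sigma$, and $T[s]^3$ is replaced by $T[s]^3+6\sigma(a^Ts)\|s\|^2$.
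\end{proof}

\begin{lemma}[Persistence]\label{lem:pers}
Let $p_\theta$ be polynomials of degree at most four whose coefficients depend smoothly on a parameter $\theta$.
\begin{enumerate}\itemsep0em
\item Let $x$ be a nondegenerate local minimizer of $p_0$. For small $\theta$, the polynomial $p_\theta$ is strongly convex on a fixed ball about $x$ and has a minimizer inside it. This minimizer and the minimum value are smooth in $\theta$, and the derivative of the value is $\partial_\theta p_\theta$ evaluated at the minimizer.
\item If $p_0\ge0$ is a model, then for small $\theta$ we have $p_\theta>0$ outside any given neighbourhood of the zero set of $p_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first statement is the implicit function theorem applied to $\nabla p_\theta=0$. The second holds because $p_\theta(s)/(1+\|s\|^4)$ converges uniformly on $\R^n$ as $\theta\to0$.
\end{proof}

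\begin{proof}[Proof of Result 1 and of the upper bound in Result 2]
Suppose that a model has $N$ strict local minimizers. After any sufficiently small change of $g$, it still has a local minimizer in each of $N$ disjoint balls.

If $T$ is removable, we may take $T=0$. Perturb $g$ so that it is not orthogonal to the eigenspace of $\lambda_{\min}(H)$. By Theorem~\ref{thm:known}, the global minimizer is then unique and $N\le2$. The model $(\|s\|^2-1)^2+\sum_{j\ge2}s_j^2$ has two global minimizers.

If $k=k(T)\ge1$, we may assume that $T[s]^3$ depends only on $s_1,\dots,s_k$. By Sard's theorem, we can perturb $g$ so that the Hessian is nonsingular at every stationary point. Since $s^T\nabla m_3(s)>0$ for large $\|s\|$, the map $\nabla m_3$ has Brouwer degree one. Hence there are at least $2N-1$ stationary points. Each gives a nonsingular solution $(\lambda,s)$ of
\[
g+Hs+\tfrac12T[s]^2+\lambda s=0,\qquad \lambda-\sigma s^Ts=0 .
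\]
By B\'ezout's theorem, there are at most $2^{n+1}$ such solutions. Moreover, $n-k$ of the equations have bidegree at most $(1,1)$ in $(\lambda,s)$, and the other $k+1$ have bidegree at most $(1,2)$. By the multihomogeneous B\'ezout theorem \cite{ms}, the number of isolated solutions is at most the coefficient of $\alpha\beta^n$ in $(\alpha+\beta)^{n-k}(\alpha+2\beta)^{k+1}$, which is $(2n-k+1)2^k$. Both bounds are even, so both are at least $2N$.
\end{proof}

\subsection{Configurations of Global Minimizers}

For the rest of this section, $T$ is not removable. Let
\[
\mathcal L=\operatorname{span}\{1,s_1,\dots,s_n,\|s\|^2\},\qquad
\mathcal Q=\operatorname{span}\{\ell\ell':\ell,\ell'\in\mathcal L\},\qquad
\mathcal A=\tfrac16T[s]^3+\mathcal Q,
\]
and let $D=\dim\mathcal Q$. The elements of $\mathcal A$ have the form \eqref{m3}, with $\sigma$ of either sign and with a tensor that differs from $T$ by a removable one. Their cubic part is never zero, so \emph{every nonnegative element of $\mathcal A$ has $\sigma>0$} and is a model.

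\begin{definition}
An \emph{$r$-configuration} is a tuple $(m,x_1,\dots,x_r)$ such that $m\in\mathcal A$ is nonnegative, its zeros are exactly $x_1,\dots,x_r$, these zeros are nondegenerate, and the vectors $(1,x_i,\|x_i\|^2)\in\R^{n+2}$ are linearly independent. We write $\mathcal M_r$ for the set of $r$-configurations and $H_i=\nabla^2m(x_i)$.
\end{definition}

By Lemma~\ref{lem:inv}, the lower bound in Result 2 follows from the next theorem.

\begin{theorem}\label{thm:gap}
If $T$ is not removable, then $\mathcal M_r\neq\emptyset$ for $1\le r\le n+1$.
\end{theorem}

The set $\mathcal M_1$ is nonempty, as $m=C\|s\|^2+\frac16T[s]^3+\|s\|^4$ shows for large $C$. We now assume that $\mathcal M_r\ne\emptyset$ for some $r\le n$. The plan is to subtract from $m$ a growing multiple of a square until either a new zero appears or an old zero degenerates. The main task is to exclude the second event, which does occur for removable tensors: there, two zeros become joined by a circle of zeros.

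The obstruction to such circles is the following bilinear form, defined for $d\ne0$:
\begin{equation}\label{theta}
\Theta_d[v,w]=T[d,v,w]-\frac{T[d]^3}{3\|d\|^2}\,v^Tw,\qquad v,w\in d^\perp .
\end{equation}
The next two lemmas are proved in Section~\ref{sec:tech}.

\begin{lemma}\label{lem:theta}
If $T$ is not removable, then $\Theta_d$ is nonsingular for all $d$ outside the zero set of a nonzero homogeneous polynomial.
\end{lemma}

\begin{lemma}\label{lem:pair}
Let $\hat m\in\mathcal A$ have quartic part $\frac{\hat\sigma}4\|s\|^4$ and critical zeros $x\ne x'$. Let $d=x'-x$.
\begin{enumerate}\itemsep0em
\item We have $d^T\nabla^2\hat m(x)d=\frac{\hat\sigma}2\|d\|^4$.
\item If $v\perp d$ and $\nabla^2\hat m(x)(v+\alpha d)=\nabla^2\hat m(x')(v-\alpha d)=0$ for some $\alpha\in\R$, then $\Theta_d[v,\cdot]=0$.
\end{enumerate}
\end{lemma}

Given a configuration, choose $b_1,\dots,b_r\in\mathcal L$ with $b_p(x_i)=\delta_{pi}$, and let
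\[
Y=\{\varphi\in\mathcal L:\varphi(x_1)=\dots=\varphi(x_r)=0\},\qquad c=\dim Y=n+2-r\ge2 .
\]
By Lemma~\ref{lem:pers}, $\mathcal M_r$ is a smooth manifold of dimension $D-r$. Its tangent vectors are given by the $q\in\mathcal Q$ that vanish at all the $x_i$, with $\dot x_i=-H_i^{-1}\nabla q(x_i)$.

Fix $i\ne l$, let $d=x_l-x_i$, and take $w\perp d$. The tangent vector $q=b_l(s)\,w^T(s-x_i)$ gives $\dot d=-H_l^{-1}w$. These velocities fill a hyperplane, which does not contain $d$ because $d^TH_ld>0$. So the direction of $d$ is a submersion on $\mathcal M_r$. By Lemma~\ref{lem:theta}, a dense open subset of $\mathcal M_r$ satisfies
\begin{equation}\label{generic}
\Theta_{x_l-x_i}\ \text{is nonsingular for all } i\ne l .
\end{equation}

\subsection{Subtracting a Square}

Let $\mathcal P$ be the manifold of pairs consisting of a configuration that satisfies \eqref{generic} and a nonzero $\varphi\in Y$. It has dimension $D-r+c$. On $\mathcal P$, define
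\[
K=\max\{K':m-K'\varphi^2\ge0\text{ on }\R^n\},\qquad m^*=m-K\varphi^2 .
\]
Then $m^*$ is a nonnegative model. Its zeros on $\{\varphi=0\}$ are the $x_i$, and we let $Z'$ be the set of its other zeros. Put
\[
v_i=H_i^{-1}\nabla\varphi(x_i),\qquad \partial_iq=\nabla q(x_i)^Tv_i,\qquad
I=\{i:\nabla^2m^*(x_i)\text{ is singular}\}.
\]
Since $\nabla^2m^*(x_i)=H_i-2K\nabla\varphi(x_i)\nabla\varphi(x_i)^T$, for $i\in I$ its kernel is the line spanned by $v_i$, and
\begin{equation}\label{tie}
\partial_i\varphi=\nabla\varphi(x_i)^TH_i^{-1}\nabla\varphi(x_i)=\frac1{2K}=:\omega .
\end{equation}
If $I=\emptyset$, then $Z'\ne\emptyset$, since otherwise $K$ could be increased by Lemma~\ref{lem:pers}.

The set $\mathcal P$, the function $K$ and the partition of $\mathcal P$ according to $I$ are semialgebraic. A semialgebraic function is $C^2$ off a nowhere dense set \cite{bcr}. We can therefore fix a nonempty open semialgebraic set $\mathcal U\subset\mathcal P$ on which $I$ is constant and $m^*$ is a $C^2$ map of constant rank into $\mathcal A$. Define
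\[
\mathcal S=\{q\in\mathcal Q:\ q(x_i)=0\text{ for all }i,\ \ \partial_iq=0\text{ for }i\in I\}.
\]

\begin{lemma}\label{lem:var}
The following hold at every point of $\mathcal U$.
\begin{enumerate}\itemsep0em
\item For $i\in I$, the point $x_i$ is not an isolated zero of $m^*$.
\item For each $q\in\mathcal S$, there is a constant $\kappa$ such that $(q-\kappa\varphi^2)^2\le Cm^*$ on each bounded set, with $C$ depending on the set. In particular, $q/\varphi^2$ is constant on $Z'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal T\subset\mathcal Q$ be the image of the differential of $m^*$. We bound its dimension from both sides.

If $q\in\mathcal T$, then there is a $C^2$ curve of nonnegative polynomials through $m^*$ with derivative $q$. On a bounded set, this gives $m^*+tq+C't^2\ge0$ for $|t|\le t_0$. We enlarge $C'$ so that $t=-q(s)/(2C')$ is admissible, and obtain
\begin{equation}\label{glaeser}
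q^2\le4C'm^* .
\end{equation}
In particular, $q(x_i)=0$. Differentiating $\nabla m^*(x_i)=0$ gives
\begin{equation}\label{move}
\nabla q(x_i)+\nabla^2m^*(x_i)\,\dot x_i=0,
\end{equation}
so $\partial_iq=0$ for $i\in I$. Thus $\mathcal T\subset\mathcal S$. The conditions defining $\mathcal S$ are independent, as the test functions $b_i$ and $\varphi b_i$ show. Hence $\dim\mathcal S=D-r-|I|$.

Clearly $\varphi^2\in\mathcal S$. We claim that $\varphi^2\notin\mathcal T$. If $I=\emptyset$, this follows from \eqref{glaeser} and $Z'\neq\emptyset$. Otherwise, take $i\in I$ and suppose that $q=\varphi^2\in\mathcal T$. By \eqref{move}, $\dot x_i=\alpha v_i$ for some $\alpha$. The least eigenvalue of $\nabla^2m^*(x_i)$ is simple and vanishes throughout $\mathcal U$. Differentiating it gives
\[
0=v_i^T\nabla^2q(x_i)v_i+\alpha\nabla^3m^*(x_i)[v_i]^3 .
\]
The first term is $2\omega^2>0$. The second is zero, because $t\mapsto m^*(x_i+tv_i)$ is nonnegative and $\mathcal O(t^3)$. This contradiction proves the claim, and so
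\[
\dim\mathcal T\le D-r-|I|-1 .
\]

Now let $J\subset I$ index those $x_i$ that are not isolated zeros of $m^*$. Consider the local fibre of $\mathcal U$ over the fixed polynomial $m^*$. On this fibre, $x_i$ is constant for $i\notin J$. For $i\in J$, the Hessian has corank one, so the stationary points of $m^*$ near $x_i$ lie on a smooth curve. A point of the fibre is determined by the $x_i$, by $\varphi\in Y$ and by $K$. The fibre thus has dimension at most $|J|+c+1$, and the constant rank theorem gives
\[
\dim\mathcal T\ge D-r-|J|-1 .
\]
The two bounds force $J=I$ and $\mathcal S=\mathcal T\oplus\R\varphi^2$. The lemma now follows from \eqref{glaeser}.
\end{proof}

\subsection{No Old Minimizer Degenerates}

\begin{lemma}\label{lem:empty}
We have $I=\emptyset$.
\end{lemma}

\begin{proof}
Suppose that $I\ne\emptyset$. Fix a configuration that occurs in $\mathcal U$, and let $Y_0\subset Y$ be the nonempty open set of those $\varphi$ that occur with it. The vectors $v_i$ and the numbers
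\[
A_{pi}:=\partial_ib_p
\]
are linear functions of $\varphi\in Y$. By \eqref{tie}, the quadratic forms $\nabla\varphi(x_i)^TH_i^{-1}\nabla\varphi(x_i)$, $i\in I$, agree on $Y_0$ and hence on $Y$. We denote their common value by $\omega(\varphi)$.

An element of $\mathcal L$ with a critical zero at $x_i$ is a multiple of $\|s-x_i\|^2$. So, if $r\ge2$, then $v_i\ne0$ and $\omega(\varphi)>0$ for every nonzero $\varphi\in Y$.

\medskip\noindent\textbf{Step 1: No circle joins two zeros.} Let $i\ne l$ belong to $I$, and let $\varphi\in Y\setminus\{0\}$. If $r=2$, assume also that $\varphi\in Y_0$. We claim that it is impossible to have
\begin{equation}\label{circle}
A_{pi}(\varphi)=A_{pl}(\varphi)\quad\text{for all }p\notin\{i,l\}.
\end{equation}

Assume \eqref{circle}. Polarizing $\omega$ shows that $\partial_i=\partial_l$ on $Y$. Together with \eqref{circle}, this gives $\partial_i\ell=\partial_l\ell$ for all $\ell\in\mathcal L$ that vanish at $x_i$ and $x_l$. Let $d=x_l-x_i$. Taking $\ell=w^T(s-x_i)$ with $w\perp d$, and then $\ell=(s-x_i)^T(s-x_l)$, we find
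\[
v_i=v+\alpha d,\qquad v_l=v-\alpha d
\]
for some $v\perp d$ and $\alpha\in\R$.

Every $x_p$ is a critical zero of $\hat m=m-\varphi^2/(2\omega(\varphi))\in\mathcal A$. The Hessians of $\hat m$ at $x_i$ and $x_l$ are positive semidefinite, with kernels $\R v_i$ and $\R v_l$. By Lemma~\ref{lem:pair}(2) and \eqref{generic}, $v=0$. Both kernels are then $\R d$, and Lemma~\ref{lem:pair}(1) gives $\hat\sigma=0$.

If $r=2$, this is impossible because $\hat m=m^*$ is a model. If $r\ge3$, take a third zero $x_p$. By Lemma~\ref{lem:pair}(1), $x_p-x_i$ also lies in the kernel $\R d$. Then $m$ has three collinear double zeros, which is impossible for a quartic. The claim is proved.

\medskip\noindent\textbf{Step 2: The cases $|I|\le2$.} Let $\varphi\in Y_0$ and $\tau=\varphi/\omega$, so that $\partial_i\tau=1$ for $i\in I$. By Lemma~\ref{lem:var}(1), each such $x_i$ is a limit of points $s\in Z'$. These points are stationary for $m^*$, so $\nabla^2m^*(x_i)(s-x_i)=\mathcal O(\|s-x_i\|^2)$. Therefore
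\begin{equation}\label{tangent}
s=x_i+\tau(s)v_i+\mathcal O(\tau(s)^2)\qquad\text{as }s\to x_i\text{ in }Z'.
\end{equation}
If $\ell\in\mathcal L$ vanishes at $x_i$ for all $i\in I$, then $\varphi\ell\in\mathcal S$. By Lemma~\ref{lem:var}(2) and \eqref{tangent},
\begin{equation}\label{linear}
\ell=(\partial_i\ell)\,\tau\ \text{ on }Z',\quad\text{for each }i\in I .
\end{equation}
If $I=\{i\}$, then $\ell=\|s-x_i\|^2$ would vanish on $Z'$, which is absurd. In general, taking $\ell=b_p$ gives
\begin{equation}\label{outside}
A_{pi}=A_{pl}\qquad(p\notin I,\ \ i,l\in I).
\end{equation}
If $|I|=2$, this contradicts Step 1. Hence $|I|\ge3$.

\medskip\noindent\textbf{Step 3: Two identities.} For distinct $i,j\in I$, the polynomial $(b_i-A_{ij}\tau)(b_j-A_{ji}\tau)$ lies in $\mathcal S$. Indeed, at $x_j$ the first factor and its derivative $\partial_j$ vanish, the same holds for the second factor at $x_i$, and both factors vanish at every other $x_p$. By Lemma~\ref{lem:var}(2), there is a constant $\pi_{ij}$ with
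\begin{equation}\label{quadric}
(b_i-A_{ij}\tau)(b_j-A_{ji}\tau)=\pi_{ij}\tau^2\quad\text{on }Z'.
\end{equation}
Dividing by $\tau^2$ and letting $s\to x_p$ gives
\begin{equation}\label{pi}
\pi_{ij}=(A_{ip}-A_{ij})(A_{jp}-A_{ji})\qquad\text{for every }p\in I\setminus\{i,j\}.
\end{equation}
Letting $s\to x_j$ in \eqref{quadric} gives $b_i=A_{ij}\tau+\pi_{ij}\tau^2+o(\tau^2)$. The function
\[
\|s-x_j\|^2-\sum_{i\in I\setminus\{j\}}\|x_i-x_j\|^2\,b_i(s)
\]
is a multiple of $\tau$ on $Z'$, by \eqref{linear}. Comparing the coefficients of $\tau^2$ as $s\to x_j$, we obtain
\begin{equation}\label{norm}
\|v_j\|^2=\sum_{i\in I\setminus\{j\}}\|x_i-x_j\|^2\,\pi_{ij}.
\end{equation}
The relations \eqref{outside}, \eqref{pi} and \eqref{norm} are polynomial identities in $\varphi\in Y_0$, so they hold on all of $Y$. In particular, each $\pi_{ij}$ is a product of two real linear forms on $Y$.

\medskip\noindent\textbf{Step 4: The case $|I|\ge3$.} Fix $j\in I$. For $p\in I\setminus\{j\}$, regard $a_p:=A_{jp}$ as a point of the dual space $Y^*$. Let $G$ be the set of $i\in I\setminus\{j\}$ with $\pi_{ij}\not\equiv0$.

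The left-hand side of \eqref{norm} is positive definite and $\dim Y\ge2$. So $G$ has at least two elements, and the forms $\pi_{ij}$, $i\in G$, have no common linear factor. By \eqref{pi}, for $i\in G$ every difference $a_p-a_i$ with $p\in I\setminus\{i,j\}$ is a nonzero factor of $\pi_{ij}$. Hence the points $a_i$, $i\in G$, are not collinear. After relabelling, $1,2,3\in G$ and $a_1,a_2,a_3$ form a triangle.

For $i=1,2,3$, the two linear factors of $\pi_{ij}$ are then the two sides of the triangle at $a_i$. Any further point $a_p$ would differ from each vertex and would lie, for each vertex, on one of the two side lines through it. No point has this property. Thus $I=\{1,2,3,j\}$.

Choose $\varphi\in Y$ with $a_1(\varphi)=a_2(\varphi)\ne a_3(\varphi)$. By \eqref{pi},
\[
(A_{31}-A_{3j})(a_1-a_3)=\pi_{3j}=(A_{32}-A_{3j})(a_2-a_3),
\]
so $A_{31}(\varphi)=A_{32}(\varphi)$. We also have $A_{j1}(\varphi)=A_{j2}(\varphi)$, and \eqref{outside} covers $p\notin I$. So \eqref{circle} holds for the pair $1,2$, which contradicts Step 1.
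\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take any point of $\mathcal U$. By Lemma~\ref{lem:empty}, the zeros $x_1,\dots,x_r$ of $m^*$ are nondegenerate, and there is a point $x\in Z'$. For each $j$, the polynomial $\varphi(s)\,(s-x)_j$ lies in $\mathcal S$ and vanishes at $x$. Its constant $\kappa$ in Lemma~\ref{lem:var}(2) is therefore zero. Summing over $j$ gives
\[
\varphi(s)^2\|s-x\|^2\le Cm^*(s)
\]
on bounded sets. It follows that $Z'=\{x\}$ and that $x$ is nondegenerate. Since $\varphi(x)\neq0$, the vector $(1,x,\|x\|^2)$ is independent of the previous $r$ vectors. Hence $(m^*,x_1,\dots,x_r,x)\in\mathcal M_{r+1}$, which completes the induction.
\end{proof}

\begin{remark}[Link to QQR]
The tensors $\nabla^3m_3(s^{(i)})$ at the QQR iterates differ from $T$ by removable tensors, so they all have the same counts. A QQR model could keep any removable cubic term at the cost of one translation. By Theorem~\ref{thm:gap}, keeping any other cubic term forfeits the two-minimizer guarantee.
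\end{remark}

\section{Tensors of Rank One}\label{sec:rank1}

By Lemma~\ref{lem:inv}, all tensors with $k(T)=1$ have the same counts. We prove the two inequalities in Result 3 separately.

\subsection{Upper Bound}

Write $s=(u,y)\in\R\times\R^{n-1}$. After rotating $y$, we may assume that
\[
m(s)=\frac14\|s\|^4+u^3+q(u)+\sum_{j=1}^{n-1}\Big[\frac{d_j}2y_j^2+(B_ju+b_j)y_j\Big],
\]
where $\deg q\le2$, $d_1\le\dots\le d_{n-1}$ and $\min m=0$. Suppose that $m$ has $N$ isolated zeros. We show that $2N\le3n+2$.

Each zero $s$, together with $\lambda=\|s\|^2$, is a critical zero of $m(s)-\frac14(\|s\|^2-\lambda)^2$ as a function of $(s,\lambda)$. This function is quadratic in $y$. Substituting its stationary point $y_j=-(B_ju+b_j)/(\lambda+d_j)$ gives
\[
P(u,\lambda)=u^3+q(u)+\frac{\lambda u^2}2-\frac{\lambda^2}4-\frac12\sum_{j=1}^{n-1}\frac{(B_ju+b_j)^2}{\lambda+d_j}
=:u^3+a_2u^2+a_1u+a_0 .
\]
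The discriminant
\begin{equation}\label{disc}
\Delta(\lambda)=a_2^2a_1^2-4a_1^3-4a_2^3a_0+18a_2a_1a_0-27a_0^2
\end{equation}
is a rational function of $\lambda$, and it is unchanged by shifts of $u$. At infinity, $\Delta\sim\lambda^5/8$.

At a simple eigenvalue $d_j$, the pole of $\Delta$ at $-d_j$ has order at most three. Indeed, if $B_j\ne0$, then after a shift only $a_2$ has a pole there, and if $B_j=0$, then only $a_0$ can have one. At a multiple eigenvalue, the order is at most four, which is the total degree of \eqref{disc}. Counted with multiplicity, $\Delta$ therefore has at most $5+3(n-1)=3n+2$ zeros.

Let $(u_0,y)$ be a zero of $m$ with squared norm $\lambda_0$, and put $\delta=\lambda-\lambda_0$. Theorem~\ref{thm:known}(1), applied to $m(u_0,\cdot)$, gives $\lambda_0\ge-d_1$.

If $\lambda_0>-d_1$, then $(u_0,\lambda_0)$ is a critical zero of $P$. After shifting $u_0$ to $0$, we have $a_0=\mathcal O(\delta^2)$ and $a_1=\mathcal O(\delta)$. So $\Delta$ has at least a double zero at $\lambda_0$. A cubic has at most one multiple root, so $\lambda_0$ determines $u_0$ and then $y$. If all zeros of $m$ are of this type, then $2N\le3n+2$.

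Otherwise, some zero has $\lambda_0=-d_1$. Let $y^0,B^0,b^0$ collect the components with $d_j=d_1$. Stationarity in $y^0$ gives $B^0u_0+b^0=0$.

\medskip\noindent\textbf{Case 1: $B^0=0$.} Then $b^0=0$, so $P$ has no pole at $\lambda_0$ and $\Delta$ has at most $3n-1$ zeros. One of them is $\lambda_0$, since $u_0$ is a multiple root of $P(\cdot,\lambda_0)$. The value $\lambda_0$ determines $u_0$, the other components of $y$, and $\|y^0\|$. The zeros with this value thus form a sphere, which has at most two isolated points. Hence $2(N-2)+1\le3n-1$.

\medskip\noindent\textbf{Case 2: $B^0\ne0$.} Then $u_0$ is determined. Replacing $y^0$ by $\pm\|y^0\|B^0/\|B^0\|$ gives zeros of $m$, and both are stationary in $u$. This forces $y^0=0$, so only one zero has squared norm $\lambda_0$. After shifting $u_0$ to $0$, $P$ is the sum of $-\|B^0\|^2u^2/(2\delta)$ and a function with a critical zero at $(0,\lambda_0)$. So $a_2=\mathcal O(\delta^{-1})$, $a_1=\mathcal O(\delta)$ and $a_0=\mathcal O(\delta^2)$. By \eqref{disc}, $\Delta$ has at most a simple pole at $\lambda_0$, and thus at most $3n$ zeros. Hence $2(N-1)\le3n$.

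\medskip
In both cases $2N\le3n+2$, which proves $\Ng(T)\le\lfloor3n/2\rfloor+1$. \qed

\subsection{Lower Bound}\label{sec:rank1low}

Call a nonnegative model \emph{regular} if its zeros are nondegenerate and polynomials of degree at most two take arbitrary prescribed values on them.

\begin{lemma}\label{lem:plant}
If a regular model on $\R^n$ with reduced rank at most one has $N$ zeros, then some regular model on $\R^{n+2}$ with reduced rank one has $N+3$ zeros.
\end{lemma}

\begin{proof}
We replace the zero at the origin in Example~\ref{ex} by a small copy of the given model. Let $z_1,z_2,z_3$ be the other three zeros in that example. For $w\in\R^n$, set
\[
M_0(z,w)=(\rho(z)+\|w\|^2)^2+40\xi^3+A(z).
\]
Where $\rho\ge0$, the function $M_0$ is the sum of \eqref{planar} and $2\rho\|w\|^2+\|w\|^4$. On the open disc $\rho<0$, the cubic $40\xi^3+A$ is positive. Indeed, it is nonnegative on the boundary circle by \eqref{planar}, and its only local minimizer is the origin, which lies on that circle. Thus $M_0\ge0$, and its zeros are the origin and the points $(z_i,0)$. The latter are nondegenerate, since $\rho(z_i)=70,\,6,\,16$.

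As $A$ is positive definite, $\min_Z\{(\ell(Z)+t)^2+A(Z)\}=\sigma't^2$ for some $\sigma'>0$. By the operations of Lemma~\ref{lem:inv}, we may write the given model as $\mu(W)=\sigma'\|W\|^4+40W_1^3+q(W)$ with $\deg q\le2$, provided that its reduced rank is one or $n=1$. In the remaining case, omit every occurrence of $W_1$ and $w_1$ in the cubic terms here and below.

Let $\theta=(\varepsilon,A',q')$, where $A'$ is a quadratic form in $z$ and $\deg q'\le2$. Define
\[
M_\theta(z,w)=(\rho(z)+\|w\|^2)^2+40(\xi+\varepsilon w_1)^3+(A+A')(z)+\varepsilon^{12}(q+q')(w/\varepsilon^3).
\]
This is a model of reduced rank one. Its rescaling $G_\theta(Z,W)=\varepsilon^{-12}M_\theta(\varepsilon^6Z,\varepsilon^3W)$ equals
\[
\big(\ell(Z)+\varepsilon^6\|Z\|^2+\|W\|^2\big)^2+40(W_1+\varepsilon^2Z_1)^3+(A+A')(Z)+(q+q')(W).
\]
Both families are polynomial in $\theta$. The function $G_0$ is a strongly convex quadratic in $Z$ with minimum value $\mu(W)$. So it is nonnegative and has exactly $N$ zeros $(Z^j,W^j)$, all nondegenerate.

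By Lemma~\ref{lem:pers}, we obtain three smooth local minimum values of $M_\theta$ and $N$ of $G_\theta$. They vanish at $\theta=0$, where their derivative with respect to $(A',q')$ is
\[
(A',q')\mapsto\Big(\big(A'(z_i)\big)_{i\le3},\ \big(A'(Z^j)+q'(W^j)\big)_{j\le N}\Big).
\]
This map is onto, because the $z_i$ are pairwise nonparallel and $\mu$ is regular. By the implicit function theorem, for small $\varepsilon>0$ we can choose $(A',q')=\mathcal O(\varepsilon)$ so that all $N+3$ values vanish. The derivative remains onto, so polynomials of degree at most two take arbitrary values at the resulting zeros of $M_\theta$.

It remains to show that $M_\theta>0$ at all other points. By Lemma~\ref{lem:pers}, we need only consider a small fixed neighbourhood of the origin. There, $\|w\|^4\le2(\rho+\|w\|^2)^2+2\rho^2$ and $\rho^2=\mathcal O(\|z\|^2)$. Hence, with constants $c,C>0$ independent of $\varepsilon$,
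\[
M_\theta\ge c\,(\|z\|^2+\|w\|^4)-C\big(\varepsilon^3\|w\|^3+\varepsilon^6\|w\|^2+\varepsilon^9\|w\|+\varepsilon^{12}\big).
\]
So $M_\theta\le0$ confines $(Z,W)$ to a bounded set that does not depend on $\varepsilon$. On this set $G_\theta\to G_0$ uniformly, so such points lie in the balls of Lemma~\ref{lem:pers}(1). They are therefore the $N$ zeros already found.
\end{proof}

The model $(s^2-1)^2$ on $\R$ and the model \eqref{planar} on $\R^2$ are regular, with two and four zeros. Repeated use of Lemma~\ref{lem:plant} gives $\lfloor3n/2\rfloor+1$ zeros in every dimension. This completes the proof of Result 3.

\section{Exponentially Many Global Minimizers}\label{sec:exp}

We first build a model with $r$ circles of global minimizers, and then break each circle into exponentially many points. The circles come from the following lemma, which is proved in Section~\ref{sec:tech}.

\begin{lemma}\label{lem:rat}
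For every $r\ge1$, there are $b_1,\dots,b_r>0$ and distinct $d_1,\dots,d_r>0$ such that
\[
R(u)=\sum_{j=1}^r\frac{b_j^2\,u}{d_j+u^2}
\]
satisfies $R\le1$ on $\R$, and the real zeros of $1-R$ are $1,\dots,r$, each of multiplicity two.
\end{lemma}

\begin{theorem}\label{thm:exp}
Let $p,r\ge1$ and $n\ge2p+2r-1$. Then some tensor on $\R^n$ with $k(T)\le2p+1$ has $\Ng(T)\ge3r\,2^{p-1}$.
\end{theorem}

\begin{proof}
It suffices to treat $n=2p+2r-1$. Further variables $w$ can be included in $\|s\|^4$ and penalised by $\|w\|^2$ without changing the zero set. Write $s=(u,y,z_2,\dots,z_p)\in\R\times\C^r\times\C^{p-1}$, put $z_1:=\sum_jb_jy_j$, and define
\begin{equation}\label{chain}
m(s)=\frac14\|s\|^4+\sum_{j=1}^rd_j|y_j|^2+\sum_{j=2}^p|z_j|^2-u|z_1|^2-\varepsilon\operatorname{Re}\Big(\sum_{j=1}^{p-1}z_j^2\bar z_{j+1}+z_p^3\Big).
\end{equation}
The cubic part depends only on $u,z_1,\dots,z_p$, that is, on $2p+1$ real linear forms. Let $\psi$ be the restriction of $m$ to real $y$ and $z$.

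\medskip\noindent\textbf{Step 1: The real problem with $\varepsilon=0$.} Let
\[
E=\operatorname{diag}(d_j+u^2),\qquad S=b^TE^{-1}b,\qquad h(u)=E^{-1}b/S,
\]
so that $R=uS$. When $z_2=\dots=z_p=0$, we have
\begin{equation}\label{sos}
\psi=\frac14(\|y\|^2-u^2)^2+(y-z_1h)^TE\,(y-z_1h)+\frac{1-R(u)}{S}\,z_1^2 .
\end{equation}
The variables $z_2,\dots,z_p$ add at least $\sum_{j\geq2}z_j^2$. So $\psi\ge0$. Its zeros in the nonnegative orthant are the origin and the points
\[
P_l=(l,y^l,0),\qquad y^l=l\,h(l)/\|h(l)\|,\qquad l=1,\dots,r .
\]
Each $P_l$ is nondegenerate. Indeed, a vector in the kernel of the Hessian has $\dot z_j=0$ for $j\ge2$. The three terms of \eqref{sos}, taken from last to first, then give $\dot u=0$, $\dot y\parallel y^l$ and $\dot y\perp y^l$.

\medskip\noindent\textbf{Step 2: The real problem with $\varepsilon>0$.} The derivative of $\psi(P_l)$ with respect to $b_j$ at $\varepsilon=0$ is $-2l\,(b^Ty^l)\,y^l_j$. Up to nonzero row and column factors, this is the nonsingular Cauchy matrix $\big(1/(d_j+l^2)\big)_{l,j}$. By Lemma~\ref{lem:pers} and the implicit function theorem, for small $\varepsilon>0$ we can change $b$ by $\mathcal O(\varepsilon)$ so that the $r$ perturbed minimizers, still denoted by $P_l$, have value zero.

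On a fixed neighbourhood of the origin, $\psi\ge\frac14u^4+c\,(\|y\|^2+\sum_{j\ge2}z_j^2)$ with $c>0$. By Lemma~\ref{lem:pers}, $\psi$ is therefore nonnegative on the orthant, and its zeros there are the origin and $P_1,\dots,P_r$.

At $P_l$, the coordinates $u$ and $y_j$ are positive, and so is $z_1$. For $j\ge2$, stationarity in $z_j$ reads
\[
\big(\|s\|^2+2+\mathcal O(\varepsilon)\big)z_j=\varepsilon z_{j-1}^2 .
\]
By induction, all coordinates of $P_l$ are positive.

\medskip\noindent\textbf{Step 3: The phases.} Replacing every coordinate of $s$ by its modulus does not increase \eqref{chain}. Hence $m\ge0$, and the moduli of any zero $s\ne0$ form one of the points $P_l$. Given these moduli, $m(s)=0$ if and only if $u>0$, all the $y_j$ have a common argument $\vartheta$, and
\[
\arg z_j\equiv2^{j-1}\vartheta\quad(2\le j\le p),\qquad 3\cdot2^{p-1}\vartheta\equiv0\pmod{2\pi}.
\]
Each $P_l$ thus yields exactly $3\cdot2^{p-1}$ zeros. The zero set is finite, so all of them are isolated.
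\end{proof}

\begin{proof}[Proof of Result 4]
For $k\le2$, the claim follows from Result 3. For $k\ge3$, take $p=\lfloor(k-1)/2\rfloor$ and $r=\lfloor(n-2p+1)/2\rfloor$ in Theorem~\ref{thm:exp}. Then $2p+1\le k$, $2^{p-1}\ge2^{k/2-2}$ and $r\ge(n-k+1)/2$.
\end{proof}

\begin{corollary}[Cubic Forms on the Sphere]\label{cor:sphere}
For $n\ge2$, some cubic form on $\R^{n+1}$ has at least $\frac382^{n/2}$ nondegenerate local maxima on the unit sphere.
\end{corollary}
\begin{proof}
Take a model from Result 4 with $k=n$, normalised so that $f_0=0$ and $\sigma=\frac32$. After a small generic change of $g$, it has at least $\frac382^{n/2}$ nondegenerate local minimizers. Consider the cubic form
\[
x_0^3+\tfrac32x_0\|x\|^2-\varepsilon^3x_0^2\,g^Tx-\tfrac{\varepsilon^2}2x_0\,x^THx-\tfrac\varepsilon6T[x]^3 .
\]
At the unit vector in the direction of $(1,\varepsilon s)$, it equals $1-\varepsilon^4m_3(s)+\mathcal O(\varepsilon^6)$, with the error bound holding in $C^2$ on bounded sets. For small $\varepsilon$, each of these minimizers gives a nondegenerate local maximum.
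\end{proof}

The tensors in \eqref{chain} are special. The next corollary applies with probability one to Gaussian tensors, such as those used in the experiments of \cite{qqr}.

\begin{corollary}[Generic Tensors]\label{cor:generic}
If $k\ge2$ and $n\ge k+\binom{k+2}3$, then almost every $T$ satisfies $\Nl(T)\ge\frac382^{k/2}$.
\end{corollary}
\begin{proof}
Let $U$ range over the $n\times k$ matrices with orthonormal columns. The map sending $(T,U)$ to the cubic form $x\mapsto T[Ux]^3$ is a submersion. By parametric transversality, for almost every $T$ the zero form is a regular value of this map as a function of $U$.

Dol'nikov and Karasev \cite{dk} proved that, for $n\ge k+\binom{k+2}3$, every real cubic form on $\R^n$ vanishes on some $k$-dimensional subspace. So the zero form is attained, and hence so is every sufficiently small form. By Lemma~\ref{lem:inv}, Result 4 and Sard's theorem, there is a $k$-dimensional subspace $V$ and a model $m$ with tensor $T$ such that $m|_V$ has at least $\frac382^{k/2}$ nondegenerate local minimizers.

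Write $s=(x,y)\in V\times V^\perp$ and add $\varepsilon^{-2}\|y\|^2$ to $m$. In the variables $(x,y'):=(x,y/\varepsilon)$, the result is $m(x,\varepsilon y')+\|y'\|^2$. Lemma~\ref{lem:pers}(1) now applies as $\varepsilon\to0$.
\end{proof}

\section{Proofs of the Technical Lemmas}\label{sec:tech}

\subsection{Proof of Lemma~\ref{lem:theta}}

Let $Q=d^Td$, $t=T[d]^3$ and $M=tI-3Q\,T[d]$. On $d^\perp$, the matrix $M$ represents $-3Q\,\Theta_d$. So $\Theta_d$ is singular exactly when the homogeneous polynomial
\[
F(d)=\det\begin{pmatrix}M&d\\ d^T&0\end{pmatrix}
\]
vanishes. We show that $F\not\equiv0$ by working over $\C$. For $n\ge2$, the polynomial $Q$ is square-free. It does not divide $t$, because $T$ is not removable. By the Nullstellensatz, there is a point $d_0\in\C^n$ with $Q=0$ and $t\ne0$. Near $d_0$, the matrix $M$ is invertible, with $M^{-1}=t^{-1}I+3Qt^{-2}T[d]+\mathcal O(Q^2)$. Therefore
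\[
F(d)=-\det M\cdot d^TM^{-1}d=-\det M\cdot\big(4Q/t+\mathcal O(Q^2)\big).
\]
This is nonzero at all points close to $d_0$ with $Q\ne0$. \qed

\subsection{Proof of Lemma~\ref{lem:pair}}

The set $\mathcal A$ is translation invariant, so we may assume that $x=-d/2$ and $x'=d/2$. The polynomial $\hat m(td)$ has degree at most four and double roots at $t=\pm\frac12$. Hence
\[
\hat m(td)=\tfrac{\hat\sigma}4\|d\|^4\big(t^2-\tfrac14\big)^2 .
\]
This proves the first statement. It also shows that the tensor $\hat T$ of $\hat m$ satisfies $\hat T[d]^3=0$.

The expression \eqref{theta} vanishes for removable tensors, so it is the same for $T$ and $\hat T$. Write $\hat H$ and $\hat H'$ for the Hessians at $x$ and $x'$. Then $\hat H'-\hat H=\hat T[d]$, and so
\[
w^T(\hat H'-\hat H)v=\Theta_d[v,w]\qquad(v,w\perp d).
\]
For $w\perp d$, the polynomial $w^T\nabla\hat m(td)$ has degree at most two and vanishes at $t=\pm\frac12$. Its slopes at these points are opposite, that is, $w^T(\hat H+\hat H')d=0$. Under the hypothesis of the second statement, we conclude that
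\[
0=w^T\hat H'(v-\alpha d)-w^T\hat H(v+\alpha d)=\Theta_d[v,w]
\]
for all $w\perp d$. \qed

\subsection{Proof of Lemma~\ref{lem:rat}}

Define
\[
B(u)=\prod_{l=1}^r\frac{l-u}{l+u},\qquad R=\frac{1-B^2}{1+B^2}.
\]
Then $1-R=2B^2/(1+B^2)$ has the required sign and zeros. The rational function $R$ has degree at most $2r$ and vanishes at infinity. On the imaginary axis,
\[
R(\mathrm it)=\mathrm i\tan2\phi(t),\qquad\text{where }\ \phi(t)=\sum_{l=1}^r\arctan(t/l).
\]
The function $2\phi$ is odd and increases from $-r\pi$ to $r\pi$. So $R$ has $2r$ simple poles $\pm\mathrm it_j$, with $0<t_1<\dots<t_r$, and it has no others. The residue at $\pm\mathrm it_j$ is $1/(2\phi'(t_j))>0$. The partial fraction expansion of $R$ thus has the stated form, with $d_j=t_j^2$ and $b_j^2=1/\phi'(t_j)$. \qed

\section{Conclusions and Future Work}\label{sec:concl}

Up to translation, the QQR models are the only families of quartically-regularised cubic polynomials that have at most two strict local minimizers for every gradient and Hessian. Every other tensor admits $n+1$ global minimizers, a rank-one tensor admits exactly $\lfloor3n/2\rfloor+1$ isolated ones, and the largest possible number grows linearly with the dimension and exponentially with the reduced rank. These are worst-case statements over $g$ and $H$, and they are not lower bounds on the running time of any algorithm.

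Three quantities remain undetermined. The base of the exponential growth lies between $\sqrt2$ and $2$. For rank-one tensors, $\Nl(T)$ lies between $\lfloor3n/2\rfloor+1$ and $2n$. Finally, the least value of $\Ng(T)$ over non-removable tensors lies between $n+1$ and $\lfloor3n/2\rfloor+1$, and we do not know whether rank-one tensors attain it.

\begin{thebibliography}{99}\small\itemsep0em
\bibitem{az} A.~A. Ahmadi and J.~Zhang. Complexity aspects of local minima and related notions. \emph{Adv. Math.}, 397, 2022.
\bibitem{abc} A.~Auffinger, G.~Ben Arous and J.~\v Cern\'y. Random matrices and complexity of spin glasses. \emph{Comm. Pure Appl. Math.}, 66, 2013.
\bibitem{birgin} E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'inez, S.~A. Santos and Ph.~L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. \emph{Math. Program.}, 163, 2017.
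\bibitem{bcr} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{cgt} C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint. \emph{Evaluation Complexity of Algorithms for Nonconvex Optimization}. SIAM, 2022.
\bibitem{qqr} C.~Cartis and W.~Zhu. Second-order methods for quartically-regularised cubic polynomials, with applications to high-order tensor methods. arXiv:2308.15336, 2023.
\bibitem{cs} D.~Cartwright and B.~Sturmfels. The number of eigenvalues of a tensor. \emph{Linear Algebra Appl.}, 438, 2013.
\bibitem{clr} M.-D. Choi, T.-Y. Lam and B.~Reznick. Real zeros of positive semidefinite forms I. \emph{Math. Z.}, 171, 1980.
\bibitem{dk} V.~L. Dol'nikov and R.~N. Karasev. Dvoretzky type theorems for multivariate polynomials and sections of convex bodies. \emph{Geom. Funct. Anal.}, 21, 2011.
\bibitem{eh} D.~Eisenbud and J.~Harris. On varieties of minimal degree (a centennial account). \emph{Proc. Sympos. Pure Math.}, 46, 1987.
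\bibitem{hz} C.~He and S.~Zhang. Proximal point Newton methods for nonconvex optimization. arXiv:2610.36256, 2026.
\bibitem{hsy} Y.~Hsia, R.-L. Sheu and Y.~Yuan. Theory and application of $p$-regularized subproblems for $p>2$. \emph{Optim. Methods Softw.}, 32, 2017.
\bibitem{kozhasov} K.~Kozhasov. On fully real eigenconfigurations of tensors. \emph{SIAM J. Appl. Algebra Geom.}, 2, 2018.
\bibitem{martinez} J.~M. Mart\'inez. Local minimizers of quadratic functions on Euclidean balls and spheres. \emph{SIAM J. Optim.}, 4, 1994.
\bibitem{ms} A.~Morgan and A.~Sommese. A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. \emph{Appl. Math. Comput.}, 24, 1987.
\bibitem{nesterov} Yu.~Nesterov. Quartic regularity. arXiv:2201.04852, 2022.
\bibitem{newman} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.
\bibitem{zc1} W.~Zhu and C.~Cartis. Global optimality characterizations and algorithms for minimizing quartically-regularized third-order Taylor polynomials. arXiv:2504.20259, 2025.
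\bibitem{zc2} W.~Zhu and C.~Cartis. Sufficiently regularized nonnegative quartic polynomials are sum-of-squares. arXiv:2601.20418, 2026.
\end{thebibliography}

\end{document}
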